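# Ridge Two-Way Mean Group Estimators for Irregular Heterogeneous Panels with Fixed $T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Su (2025) stabilize their two-way mean group (TW-MG) estimator with a ridge penalty of order $1/N$, chosen to be asymptotically negligible. We study this estimator when the rank conditions behind the unpenalized version fail. If the slopes have finite variance, it is consistent whenever the average slope is identified. Its jackknife interval is valid for all such slopes if and only if an explicit function of the regressor distribution has elasticity bounded away from zero. The condition covers continuous regressors down to the irregular case $T=K+1$, with no trimming and no smoothness assumption on the slopes. The interval then has the optimal order of length, the cross-sectional bootstrap is valid, and no other order of penalty works in all these designs. A one-term correction gives a valid interval in every identified design.

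## 1 Introduction

In a short panel, some units have regressors that barely move. Their individual slope estimates can be noisy enough to dominate a mean group average. We consider this problem in the model of Lu and Su (2025),
$$
y_{it}=\beta_i'x_{it}+\alpha_{i\cdot}+\alpha_{\cdot t}+\lambda_i'f_t+u_{it},\qquad i\le N,\ t\le T. \tag{1.1}
$$
Here $T$ is fixed, the $K\times1$ slope $\beta_i$ may depend arbitrarily on the regressors, and the demeaned interactive effects $\lambda_i'f_t$ belong to the error. The parameter of interest is $\theta=s'E(\beta_i)$ for a given unit vector $s$.

The TW-MG estimator fits all slopes and additive effects by least squares and averages the slopes. Lu and Su study it and its jackknife assuming that the inverse individual Gram matrices have bounded average squared norm. For Gaussian regressors this requires $T\ge K+5$. At $T=K+2$ the individual estimates have infinite variance, and at $T=K+1$ the estimator does not exist.

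Their Remark 2.4 adds a ridge penalty $c/N$ as a finite-sample device. The ridge estimator, however, exists for every $T$ and every distribution of the regressors. For which distributions is its jackknife interval valid? Our answer has three parts.

First, the estimator has a linear expansion in every design, and it is consistent whenever $\theta$ is identified (Theorem 3.1). The time effects may be estimable at an arbitrarily slow rate, or not identified at all.

Second, the jackknife interval is valid for all finite-variance slopes exactly when one condition on the design holds (Theorems 3.2 and 4.1). With Gaussian regressors, the same interval has length of order $N^{-1/2}$ for $T\ge K+3$, $(\log N/N)^{1/2}$ for $T=K+2$, and $N^{-1/4}$ for $T=K+1$. If the condition fails but $\theta$ is identified, a simple widening restores coverage (Theorem 3.3).

Third, the procedure cannot be improved in order. Even an interval that is only pointwise valid must be this long at a generic slope function (Theorem 4.1). Every vanishing penalty of another order fails in some design where the order $1/N$ succeeds (Theorem 4.2).

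Our paper belongs to the literature on correlated random coefficient panels. Chamberlain (1992) treats the regular case, and Pesaran and Smith (1995) introduce mean group estimation. For $T=K+1$, Graham and Powell (2012) estimate the time effects from near-stayers and trim those units from the average. Sasaki and Ura (2021) and Chen, Jin and Ren (2026) use local polynomials and allow more general densities of the determinant near zero. These methods need a bandwidth, a density of specified local form, and smooth conditional moments. In return they attain faster rates, and they cover some designs in which finite variance alone does not identify $\theta$. The shrinkage estimator of Pesaran and Yang (2026) handles time effects at $T=K+1$ under a time-invariance restriction on the dependence between slopes and regressors. Chernozhukov et al. (2026) average debiased individual ridge regressions, without period effects. To our knowledge, no earlier paper on this model gives inference under identification alone, or a necessary and sufficient condition for the validity of a standard interval.

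We also use ideas from the estimation of linear functionals. Ridge estimators are minimax linear over quadratic classes (Li, 1982; Donoho, 1994). Kwon and Sun (2025) use this to build intervals from a known bound on treatment effect heterogeneity, and Mou et al. (2023) obtain design-specific minimax rates for kernel ridge estimators. Tuo and Zou (2024) show that a penalty of order $1/N$ balances variance and worst-case bias in Sobolev regression. They also observe that the bias at a fixed function should then be negligible. That observation is one ingredient here. Their theory assumes polynomial source conditions and a well-spread design, and we assume neither. Our lower bound combines a testing argument in the manner of Low (1997) with Baire's theorem, a classical route from pointwise to locally uniform statements (see Putter and van Zwet, 1996).

Section 2 describes the procedure, and Section 3 gives its asymptotic properties. Section 4 proves necessity and optimality. Section 5 gives primitive conditions, and Section 6 concludes. Appendix A proves the main results, and Appendix B proves the technical lemmas.

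*Notation.* $\|\cdot\|$ and $\|\cdot\|_{\rm sp}$ are the Frobenius and spectral norms, and $\succeq$ is the semidefinite order. We write $\mathbb E_Na=N^{-1}\sum_ia_i$ and $\|a\|_N^2=\mathbb E_N\|a\|^2$. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided bounds up to constants, and $C$ is a generic constant. The index $i$ is dropped inside expectations.

## 2 Model, Estimation and Inference Procedure

### 2.1 Model

We condition throughout on the factors and all other period-specific variables. Let $m=T-1$, and let $Q$ be an $m\times T$ matrix whose rows are orthonormal and orthogonal to the vector of ones. Multiplying the equations of unit $i$ by $Q$ gives
$$
Y_i=X_i\beta_i+W_i\delta+U_i, \tag{2.1}
$$
where $W_i=I_m$ and $\delta$ contains the transformed time effects. A common time component of $x_{it}$ stays in $X_i$, because it is multiplied by $\beta_i$. We call the distribution of $Z_i=(X_i,W_i)$ the *design*.

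**Remark 2.1 (Other common coefficients).** Sections 2–4 allow any bounded observed matrix $W_i$. With bounded regressors, this includes the period-specific slope shifts of Graham and Powell (2012).

### 2.2 Estimation procedure

For a penalty $\hat\kappa>0$, minimize $\sum_i\{\|Y_i-X_ib_i-W_id\|^2+\hat\kappa\|b_i\|^2\}$ over $b_1,\dots,b_N$ and $d$. With $\hat R_i=(X_iX_i'+\hat\kappa I)^{-1}$ and $\hat H=\mathbb E_NW'\hat RW$, the solution and the resulting estimator are
$$
\hat\delta=\hat H^{-1}\mathbb E_NW'\hat RY,\qquad \hat\beta_i=X_i'\hat R_i(Y_i-W_i\hat\delta),\qquad \hat\theta=\mathbb E_Ns'\hat\beta .
$$
For $W_i=I_m$, this is the estimator in Remark 2.4 of Lu and Su (2025), with $\hat\kappa$ equal to $T$ times their penalty. Define
$$
\hat g=\hat H^{-1}\mathbb E_NW'\hat RXs,\qquad \hat w_i=\hat R_i(X_is-W_i\hat g),\qquad \hat r_i=s-X_i'\hat w_i .
$$
Then $\mathbb E_NW'\hat w=0$ and
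$$
\hat\theta=\mathbb E_N\hat w'Y=\mathbb E_Ns'\beta+\mathbb E_N\hat w'U-\mathbb E_N\hat r'\beta . \tag{2.2}
$$

### 2.3 Inference procedure

Let $\hat\theta^{(-i)}$ and $\hat\delta^{(-i)}$ be computed without unit $i$, holding $\hat\kappa$ fixed. With pseudo-values $J_i=N\hat\theta-(N-1)\hat\theta^{(-i)}$, the jackknife variance and interval are
$$
\hat\Omega=\frac1{N-1}\sum_i(J_i-\mathbb E_NJ)^2,\qquad CI_N=\Big[\hat\theta\pm z_{\tau/2}(\hat\Omega/N)^{1/2}\Big],
$$
where $z_{\tau/2}$ is the upper $\tau/2$ normal quantile. Let $\hat\theta^*$ be the estimator computed from $N$ units drawn with replacement, again holding $\hat\kappa$ fixed.

**Remark 2.2 (Exact pseudo-values).** Give unit $i$ a weight $M_i\ge0$. The reweighted estimator satisfies $\sum_iM_iW_i'\hat R_i(Y_i-W_i\hat\delta^M)=0$. Hence
$$
\hat\theta^M=\sum_iM_i\hat w_i'(Y_i-W_i\hat\delta^M)\Big/\sum_iM_i, \tag{2.3}
$$
where the $\hat w_i$ are the full-sample weights. Deleting unit $i$ and using $\mathbb E_NW'\hat w=0$ gives
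$$
J_i=\hat w_i'(Y_i-W_i\hat\delta^{(-i)}). \tag{2.4}
$$
No matrix of growing dimension therefore enters the analysis.

## 3 Asymptotic Properties of $\hat\theta$

### 3.1 Basic assumptions

**Assumption 3.1.** (i) The $(Z_i,\beta_i,U_i)$ are i.i.d. with a distribution that does not depend on $N$, and $E\|\beta\|^2<\infty$.

(ii) $E(U|Z)=0$, $E(U\beta'|Z)=0$, $E(UU'|Z)\succeq\underline cI$ and $E(\|U\|^{2+\epsilon}|Z)\le\bar c$ for some positive constants $\underline c,\bar c,\epsilon$.

(iii) $\|W\|_{\rm sp}\le1$ and $E(W'W)\succ0$.

**Assumption 3.2.** $\hat\kappa$ is a function of $Z_1,\dots,Z_N$, and $N\hat\kappa\overset p\to c\in(0,\infty)$.

Assumption 3.1 puts no moment, density or rank condition on $X_i$, and part (iii) is automatic in (1.1). Assumption 3.2 allows a data-dependent scale, such as the median determinant used by Lu and Su, provided that it has a positive limit.

For $\kappa>0$, let $R=(XX'+\kappa I)^{-1}$ and define the population quantities
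$$
H=E(W'RW),\quad g=H^{-1}E(W'RXs),\quad w=R(Xs-Wg),\quad r=s-X'w,
$$
$$
B(\kappa)=E\|r\|^2,\qquad V(\kappa)=E\|w\|^2,\qquad L(\kappa)=B(\kappa)+\kappa V(\kappa).
$$
By (2.2), $B$ measures the worst-case squared bias and $V/N$ measures the noise variance. Since $XX'R=I-\kappa R$, we have $E(W'w)=0$ and
$$
Xr=Wg+\kappa w,\qquad L=E(s'r)=L_0+g'Hg,\qquad L_0=\kappa E\{s'(X'X+\kappa I)^{-1}s\}. \tag{3.1}
$$
The matrix $H$ decreases in $\kappa$, so $\|g\|^2\le CL$ for bounded $\kappa$. We write $L_N=L(c/N)$ and $V_N=V(c/N)$. In statements about a sample of size $N$, the quantities $g$, $w_i$ and $r_i$ are evaluated at $c/N$.

Let $\mathcal H$ be the space of square-integrable $\mathbb R^K$-valued functions of $Z$. Put $b(Z)=E(\beta|Z)$ and
$$
\mathcal N=\{h\in\mathcal H:\ Xh=Wd\text{ a.s. for some constant }d\}.
$$
This subspace is closed by Lemma A.1. The conditional mean $Xb+W\delta$ determines $b$ up to an element of $\mathcal N$. Conversely, replacing $(\beta_i,\delta)$ by $(\beta_i-h(Z_i),\delta+d)$ preserves the data and Assumption 3.1. Thus $\theta$ is *identified* if and only if the constant function $s$ is orthogonal to $\mathcal N$.

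Lemma A.1 shows that $L$ is positive and concave with $L'=V$, and that $\theta$ is identified if and only if $L(0+)=0$. Our main condition concerns the elasticity
$$
\rho(\kappa)=\kappa L'(\kappa)/L(\kappa)=\kappa V(\kappa)/L(\kappa).
$$

**Condition E.** $\liminf_{\kappa\downarrow0}\rho(\kappa)>0$.

Condition E says that the worst-case bias does not dominate the noise. It implies identification, because $\kappa V(\kappa)\to0$ in every design.

### 3.2 Asymptotic normality

Let $(\beta_i^\circ,\delta^\circ)$ result from the replacement above when $h$ is the projection of $b$ on $\mathcal N$. Put
$$
\theta^\circ=E(s'\beta^\circ),\qquad \zeta_i=w_i'U_i+s'\beta_i^\circ-\theta^\circ,\qquad \omega_N^2=E\zeta^2 .
$$
If $\theta$ is identified, then $\theta^\circ=\theta$.

**Theorem 3.1.** *Suppose that Assumptions 3.1–3.2 hold. Then*
$$
\hat\theta-\theta^\circ=\mathbb E_N\zeta+o_p(L_N^{1/2}),\qquad \|J-\theta^\circ-\zeta\|_N^2=o_p(NL_N).
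$$
*In particular $\hat\theta\overset p\to\theta^\circ$, so $\hat\theta$ is consistent whenever $\theta$ is identified.*

**Theorem 3.2.** *Suppose that Assumptions 3.1–3.2 and Condition E hold. Then*

*(i) $\omega_N^2\asymp NL_N$ and $\hat\Omega/\omega_N^2\overset p\to1$;*

*(ii) $t_N=\sqrt N(\hat\theta-\theta)/\hat\Omega^{1/2}\overset d\to N(0,1)$;*

*(iii) $\sup_x|P^*(\hat\theta^*-\hat\theta\le x)-P(\hat\theta-\theta\le x)|\overset p\to0$, where $P^*$ is the bootstrap probability.*

Thus $CI_N$ has asymptotic coverage $1-\tau$ and length of order $L_N^{1/2}$. The user need not know this rate.

**Remark 3.1 (What the penalty does).** Take $T=2$ and $K=1$. Then
$$
\hat\delta=\frac{\sum_iY_i/(X_i^2+\hat\kappa)}{\sum_i1/(X_i^2+\hat\kappa)},\qquad \hat\theta=\frac1N\sum_i\frac{X_i(Y_i-\hat\delta)}{X_i^2+\hat\kappa}.
$$
The first expression is a Cauchy-kernel average over near-stayers, with bandwidth $\hat\kappa^{1/2}$. The second is a smoothly trimmed mean. The single ridge regression therefore carries out both steps of Graham and Powell (2012).

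### 3.3 Inference under identification alone

Fix any $\gamma>0$ and define
$$
CI_N^+=\Big[\hat\theta\pm z_{\tau/2}\big(\hat\Omega/N+\gamma\|\hat r\|_N^2\big)^{1/2}\Big].
$$

**Theorem 3.3.** *Suppose that Assumptions 3.1–3.2 hold and $\theta$ is identified. Then $\liminf_NP(\theta\in CI_N^+)\ge1-\tau$, and the length of $CI_N^+$ is $O_p(L_N^{1/2})=o_p(1)$.*

The added term is a multiple of the squared worst-case bias used in bias-aware inference (Kwon and Sun, 2025). Here $\gamma$ need not bound the size of the slopes, because the coverage statement is pointwise in the distribution.

## 4 Necessity and Optimality

### 4.1 Necessity of Condition E and optimal length

Fix a design satisfying Assumption 3.1(iii). Its *Gaussian submodel* has $\beta_i=b(Z_i)$ and $U_i\sim N(0,I)$ independent of $Z_i$. The parameter $\vartheta=(b,\delta)$ ranges over the Hilbert space $\mathcal H\times\mathbb R^{\dim\delta}$. A property holds for *generic* $\vartheta$ if it holds outside a countable union of nowhere dense sets. By Baire's theorem, it then holds on a dense set.

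**Theorem 4.1.** *Consider the Gaussian submodel of any such design.*

*(i) Let $I_N$ be any sequence of closed data-dependent intervals, with lengths $|I_N|$. For generic $\vartheta$, either $\liminf_NP_\vartheta(\theta\in I_N)=0$, or there is $\varepsilon>0$ such that $\liminf_NP_\vartheta(|I_N|\ge\varepsilon L_N^{1/2})>0$.*

*(ii) If Assumption 3.2 holds and Condition E fails, then $\liminf_NP_\vartheta(\theta\in CI_N)=0$ for generic $\vartheta$.*

Part (ii) and Theorem 3.2 show that Condition E is necessary and sufficient. By part (i), the lengths in Theorems 3.2 and 3.3 are of optimal order, even among intervals that know the design and need only be pointwise valid. The exceptional set can contain all bounded slope functions, so this is compatible with the faster rates available under smoothness.

### 4.2 Necessity of the order $1/N$

**Theorem 4.2.** *Let the penalty be a positive nonrandom sequence $\kappa_N\to0$ with $\limsup N\kappa_N=\infty$ or $\liminf N\kappa_N=0$. Then there is a model (1.1) satisfying Assumption 3.1 and Condition E in which $t_N$ does not converge in distribution to $N(0,1)$.*

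With a larger penalty the bias can dominate. With a smaller one, a bounded number of units can carry a positive share of the variance.

## 5 Primitive Conditions

### 5.1 A condition on small eigenvalues

For a symmetric matrix $S$, let $\mathbf 1\{S\le t\}$ be the projection on its eigenspaces with eigenvalue at most $t$. Define
$$
G_1(t)=E[s'\mathbf 1\{X'X\le t\}s],\qquad G_2(t)=E[W'\mathbf 1\{XX'\le t\}W].
$$

**Proposition 5.1.** *Under Assumption 3.1(iii), Condition E holds if both of the following hold.*

*(a) Either $G_1(t)=O(t)$ as $t\downarrow0$, or there is $D>1$ with $G_1(Dt)\ge2G_1(t)$ for all small $t$.*

*(b) For some $a\in[0,1)$, $G_2(t)\preceq C(t/u)^aG_2(u)$ for all small $u$ and all $t\ge u$.*

Part (a) says that near-stayers are not too numerous. Part (b) says that there are enough of them to locate the time effects. It is automatic when $G_2(0)\succ0$, which is the usual rank condition for $\delta$.

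### 5.2 Continuous regressors

**Proposition 5.2.** *Let $W=I_m$, and let $X$ have a Lebesgue density $p(x)\le C(1+\|x\|)^{-mK-1}$.*

*(i) If $T\ge K+2$, Condition E holds. If $T\ge K+3$, then $L_N\asymp N^{-1}$. If $T=K+2$ and $p$ is bounded away from zero near the origin, then $L_N\asymp N^{-1}\log N$.*

*(ii) If $T=K+1$ and $p$ is bounded away from zero near the origin, Condition E holds and $N^{-1/2}\lesssim L_N\lesssim N^{-1/2}\log^2N$. If also $p$ is continuously differentiable and $\|\nabla p\|$ obeys the same bound as $p$, then $L_N\asymp N^{-1/2}$.*

*(iii) If $T\le K$, then $\theta$ is not identified.*

Every nondegenerate Gaussian $X$ satisfies all these density conditions. This includes DGPs 1 and 2 of Lu and Su (2025). They report good coverage there at $T=3$, where their inverse moment condition fails.

### 5.3 Two periods and one regressor

Let $T=2$, $K=1$ and $W=1$. By Proposition 5.1, Condition E holds whenever $P(|X|\le t)\asymp t^a$ near zero for some $a\in(0,2)$. No density or symmetry is needed.

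Now suppose that the regressor rises for every unit, with $P(X\le t)=t^a$ on $[0,1]$. By (3.1), $L=\kappa H+\mu^2/H$, where $H=E(X^2+\kappa)^{-1}$ and $\mu=E\{X/(X^2+\kappa)\}$. Splitting both integrals at $X=\sqrt\kappa$ gives the following orders.

| Exponent | Optimal length $L_N^{1/2}$ | Inference for all finite-variance slopes |
|---|---|---|
| $0<a<1$ | $N^{-a/4}$ | $CI_N$ is valid |
| $a=1$ | $N^{-1/4}\log N$ | $CI_N$ is valid |
| $1<a<2$ | $N^{-(2-a)/4}$ | $CI_N$ is valid |
| $a=2$ | $(\log N)^{-1/2}$ | $CI_N$ fails and $CI_N^+$ is valid |
| $a>2$ | $1$ | $\theta$ is not identified |

Condition E fails at $a=2$ because it would force $L$ to decay polynomially. It is therefore strictly stronger than identification.

## 6 Conclusion

A ridge penalty of order $1/N$ lets one estimator and one jackknife formula cover regular and irregular heterogeneous panels. Condition E marks exactly where the interval is valid, and one added term extends validity to every identified design. Our results are pointwise in the distribution and do not choose the constant $c$, which can matter in small samples.

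## Appendix A: Proofs of the Main Results

Let $\mathcal Z=\sigma(Z_1,\dots,Z_N)$. We use two standard facts without comment. A nonnegative variable whose conditional mean is $o_p(1)$ is itself $o_p(1)$. The maximum of $N$ i.i.d. integrable variables is $o_p(N)$. All matrices that we invert are nonsingular with probability tending to one.

Since $\omega_N^2=E(w'U)^2+\operatorname{Var}(s'\beta^\circ)$, Assumption 3.1 gives
$$
\underline cV_N\le\omega_N^2\le C(V_N+1). \tag{A.1}
$$
Put $\rho_N=\rho(c/N)$. By Lemma A.1, either $V_N\ge V_1>0$ for all $N$, or $V\equiv0$ and $L\equiv1$. Since $V_N/N=\rho_NL_N/c$, along any subsequence we have
$$
\liminf\rho_N>0\ \Rightarrow\ \omega_N^2\asymp V_N\asymp NL_N,\qquad \rho_N\to0\ \Rightarrow\ (V_N+1)/N=o(L_N). \tag{A.2}
$$

### A.1 Proof of Theorem 3.1

Replace $(\beta_i,\delta)$ by $(\beta_i^\circ,\delta^\circ)$, so that $b\perp\mathcal N$ and $\theta=\theta^\circ$. By (2.2),
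$$
\hat\theta-\theta-\mathbb E_N\zeta=\mathbb E_N(\hat w-w)'U-\mathbb E_N\hat r'\beta .
$$
Given $\mathcal Z$, the first term has second moment at most $C\|\hat w-w\|_N^2/N$. This is $o_p(L_N)$ by Lemma A.3.

For the second term, Lemma A.3 and Markov's inequality give
$$
\hat L:=\|\hat r\|_N^2+\hat\kappa\|\hat w\|_N^2=O_p(L_N).
$$
The sample version of (3.1) gives $\|\hat g\|^2\le\|\hat H^{-1}\|_{\rm sp}\hat L$ and $\|X\hat r-W\hat g\|_N^2\le\hat\kappa\hat L$. Also $\hat H^{-1}=O_p(1)$ by Lemma A.2. Lemma A.4 therefore applies with $f_i=\hat r_i/L_N^{1/2}$ and $d=\hat g/L_N^{1/2}$. It yields $\mathbb E_N\hat r'\beta=o_p(L_N^{1/2})$.

Next, (2.4) gives
$$
J_i-\theta-\zeta_i=(\hat w_i-w_i)'U_i-\hat r_i'\beta_i-\hat w_i'W_i(\hat\delta^{(-i)}-\delta). \tag{A.3}
$$
The squared $\|\cdot\|_N$ norm of the first term is $o_p(V_N)$ by Lemma A.3. That of the second is at most $\hat L\max_i\|\beta_i\|^2=o_p(NL_N)$. That of the third is $o_p(V_N)$ by Lemmas A.3 and A.5. Since $V_N\le NL_N/c$, the second claim follows.

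Finally, $L_N\le1$ and $V_N/N\to0$ by Lemma A.1. Hence $\hat\theta\overset p\to\theta^\circ$ by (A.1). ∎

**Lemma A.1.** *Suppose that Assumption 3.1(iii) holds. For $h\in\mathcal H$, put $a_\kappa(h)=R\{Xh-WH^{-1}E(W'RXh)\}$.*

*(i) $\mathcal N$ is closed. The function $a_\kappa(h)$ is square integrable, and $E\{W'a_\kappa(h)\}=0$. If $h\perp\mathcal N$, then $X'a_\kappa(h)\to h$ in $\mathcal H$ as $\kappa\downarrow0$.*

*(ii) There is a probability measure $\nu$ on $[0,\infty)$ such that*
$$
L(\kappa)=\int\frac{\kappa}{t+\kappa}\,d\nu(t),\qquad V(\kappa)=\int\frac{t}{(t+\kappa)^2}\,d\nu(t),
$$
*and $\nu(\{0\})=0$ if and only if $s\perp\mathcal N$.*

*(iii) For $\kappa,\kappa'>0$,*
$$
E\|r(\kappa')-r(\kappa)\|^2+\kappa'E\|w(\kappa')-w(\kappa)\|^2\le(\kappa'-\kappa)^2V(\kappa)/\kappa' .
$$
*If $V$ is bounded, then $w(\kappa)$ converges in mean square as $\kappa\downarrow0$.*

**Lemma A.2.** *Suppose that Assumption 3.1 holds.*

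*(i) If $\sup_\kappa v'H(\kappa)v<\infty$, then $E\sup_{\kappa\le\kappa_0}\kappa\|RWv\|^2\to0$ as $\kappa_0\downarrow0$.*

*(ii) For any positive $\hat\kappa\overset p\to0$, we have $\hat H^{-1}=O_p(1)$ and $\hat\kappa\|\hat RW\hat H^{-1}\|_N^2=o_p(1)$.*

**Lemma A.3.** *Under Assumptions 3.1–3.2, $\|\hat w-w\|_N^2=V_N\,o_p(1)$ and $\|\hat r-r\|_N^2=(V_N/N)\,O_p(1)$.*

**Lemma A.4.** *Suppose that Assumption 3.1 holds and $b\perp\mathcal N$. Let $f_1,\dots,f_N$ and $d$ be $\mathcal Z$-measurable, with $\|f\|_N+\|d\|=O_p(1)$ and $\|Xf-Wd\|_N=o_p(1)$. Then $\mathbb E_Nf'\beta=o_p(1)$.*

**Lemma A.5.** *Suppose that Assumption 3.1 holds and $b\perp\mathcal N$. Let $\hat\kappa\overset p\to0$ be $\mathcal Z$-measurable with $(N\hat\kappa)^{-1}=O_p(1)$. Put $\Gamma_i=(N\hat H)^{-1}W_i'\hat R_i$ and $\hat e_i=Y_i-W_i\hat\delta$. Then*
$$
\sum_i\|\Gamma_i\|^2+\sum_i\|\Gamma_i\hat e_i\|^2+\|\hat\delta-\delta\|+\max_i\|\hat\delta^{(-i)}-\delta\|=o_p(1).
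$$

### A.2 Proof of Theorem 3.2

The proof works along any subsequence on which $\liminf\rho_N>0$. We again take $b\perp\mathcal N$.

*Parts (i) and (ii).* Lemma A.6 gives Lindeberg's condition. Its standard consequences are
$$
\sqrt N\,\mathbb E_N\zeta/\omega_N\overset d\to N(0,1),\qquad \|\zeta\|_N/\omega_N\overset p\to1,\qquad \max_i|\zeta_i|=o_p(\sqrt N\omega_N). \tag{A.4}
$$
By (A.2), the two remainders in Theorem 3.1 are $o_p(\omega_N/\sqrt N)$ and $o_p(\omega_N^2)$. This proves (i) and (ii).

*Part (iii).* Let $M_i$ be the bootstrap counts. For functions $a_i$ of the data, $E^*\|\sum_i(M_i-1)a_i\|^2\le\sum_i\|a_i\|^2$. By (2.3),
$$
\hat\theta^*-\hat\theta=\mathbb E_N(M-1)\hat w'\hat e-\{\mathbb E_N(M-1)W'\hat w\}'(\hat\delta^*-\hat\delta).
$$
Since $\sum_i\Gamma_iW_i=I$ and $\sum_i\Gamma_i\hat e_i=0$,
$$
\hat\delta^*-\hat\delta=\Big\{I+\sum_i(M_i-1)\Gamma_iW_i\Big\}^{-1}\sum_i(M_i-1)\Gamma_i\hat e_i .
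$$
Under the joint law of the data and the counts, this is $o_p(1)$ by Lemma A.5. Also $\mathbb E_N(M-1)W'\hat w=O_p(\omega_N/\sqrt N)$.

Decomposition (A.3), with $\hat\delta$ in place of $\hat\delta^{(-i)}$, gives $\|\hat w'\hat e-\theta-\zeta\|_N=o_p(\omega_N)$. Therefore
$$
\hat\theta^*-\hat\theta=\mathbb E_N(M-1)\zeta+o_p(\omega_N/\sqrt N).
$$
The leading term is the mean of $N$ independent draws from $\{\zeta_i-\mathbb E_N\zeta\}$. The last two statements in (A.4) give its conditional variance and its conditional Lindeberg condition. Part (iii) follows from (i), (ii) and Pólya's theorem. ∎

**Lemma A.6.** *Suppose that Assumption 3.1 holds. Along any subsequence with $\liminf\rho_N>0$, we have $\omega_N^{-2}E[\zeta^2\mathbf 1\{|\zeta|>\varepsilon\sqrt N\omega_N\}]\to0$ for every $\varepsilon>0$.*

### A.3 Proof of Theorem 3.3

Concavity gives $L_N\gtrsim1/N$. Theorem 3.1 and (A.1) then give $\hat\Omega/N=O_p(L_N)$. Also $\|\hat r\|_N^2\le\hat L=O_p(L_N)$, which proves the length bound.

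For coverage, it suffices to consider subsequences along which $\rho_N$ converges. If the limit is positive, the proof of Theorem 3.2 applies, and $CI_N\subset CI_N^+$.

If the limit is zero, then $\hat\theta-\theta=o_p(L_N^{1/2})$ by Theorem 3.1 and (A.1)–(A.2). We show that $\|\hat r\|_N^2/L_N\overset p\to1$, so that the coverage tends to one. By (3.1),
$$
\|r\|^2=r's-g'W'w-\kappa\|w\|^2\le\|r\|+\|g\|\|w\|.
$$
Hence
$$
\operatorname{Var}(\|r\|_N^2)\le E\|r\|^4/N\le CL_N(1+V_N)/N=o(L_N^2).
$$
Moreover $E\|r\|_N^2=(1-\rho_N)L_N$, and $\|\hat r-r\|_N^2=o_p(L_N)$ by Lemma A.3. The claim follows. ∎

### A.4 Proof of Theorem 4.1

*Part (i).* Let $\pi_N(\vartheta)=P_\vartheta(\theta\in I_N)$. Suppose that $\vartheta_j\to\vartheta$. Then $Xb_j+W\delta_j\to Xb+W\delta$ in probability, so for fixed $N$ the laws of the sample converge in total variation. Also $\theta_j\to\theta$, and $I_N$ is closed. By the reverse Fatou lemma, $\pi_N$ is upper semicontinuous. Thus the sets
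$$
F_{n,k}=\{\vartheta:\ \pi_N(\vartheta)\ge1/k\text{ for all }N\ge n\}
$$
are closed, and their boundaries are nowhere dense.

Take $\vartheta$ outside all these boundaries, with $\liminf\pi_N(\vartheta)>0$. Then $\vartheta$ is interior to some $F_{n,k}$. For $u\ge0$, define
$$
\vartheta_{N,u}=\vartheta+uL_N^{-1/2}(r,-g).
$$
By (3.1), $\|\vartheta_{N,u}-\vartheta\|\le Cu$, the target moves to $\theta+uL_N^{1/2}$, and $E(Y|Z)$ moves by $uL_N^{-1/2}(c/N)w$. The Kullback–Leibler divergence between the two sample laws is
$$
u^2c^2V_N/(2NL_N)\le cu^2/2 .
$$
By Pinsker's inequality, their total variation distance is at most $u\sqrt c/2$.

Choose $u_0>0$ such that $u_0\sqrt c\le1/k$ and $\vartheta_{N,u}\in F_{n,k}$ for all $N$ and all $u\le u_0$. For $N\ge n$ and $u\le u_0$, we obtain
$$
P_\vartheta(\theta+uL_N^{1/2}\in I_N)\ge1/(2k).
$$
Integrating over $u\in[0,u_0]$ gives $E_\vartheta\min(|I_N|/L_N^{1/2},u_0)\ge u_0/(2k)$. Therefore $|I_N|\ge u_0L_N^{1/2}/(4k)$ with probability at least $1/(4k)$.

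*Part (ii).* The function $V$ decreases and $L$ increases. Hence $\rho_N\le2\rho(\kappa)$ for $\kappa\in[c/(N+1),c/N]$. If Condition E fails, it follows that $\rho_N\to0$ along a subsequence. Along that subsequence, Theorem 3.1 and (A.1)–(A.2) give $|CI_N|=o_p(L_N^{1/2})$ for every $\vartheta$. This excludes the second alternative in (i). ∎

### A.5 Proof of Theorem 4.2

In this proof, $w$ and $r$ are evaluated at $\kappa_N$.

*Case 1: $N\kappa_N\to\infty$ along a subsequence.* Take $T=2$, $K=1$, $X$ uniform on $[-1,1]$, and the Gaussian submodel. Then $g=0$, $|r|\le1$, $\mathcal N=\{0\}$ and $L(\kappa)=\sqrt\kappa\arctan(\kappa^{-1/2})$. Condition E holds, and $V=V(\kappa_N)\asymp\kappa_N^{-1/2}=o(N^{1/2})$ along the subsequence.

Display (B.1) below gives $\|\hat w\|_N^2=O_p(V)$ and $\|\hat r-r\|_N^2=O_p(V/N)$. By (2.4),
$$
J_i=\hat w_iU_i+(1-r_i)\beta_i-(\hat r_i-r_i)\beta_i-\hat w_i(\hat\delta^{(-i)}-\delta).
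$$
With Lemma A.5, this gives $\|J\|_N^2=O_p(V)$. Thus $|CI_N|=o_p(N^{-1/4})$ along the subsequence for every $\vartheta$, while $L(1/N)^{1/2}\asymp N^{-1/4}$. By Theorem 4.1(i), the lower limit of the coverage is zero for some $\vartheta$.

*Case 2: $\liminf N\kappa_N=0$.* Choose integers $N_1\ge2$ and $N_{k+1}\ge4^kN_k$ with $N_k\kappa_{N_k}\le4^{-k}$, and put $q_k=2^{-k}/N_k$. Take $T=3$, $K=1$, $\beta_i=0$, $\delta=0$ and $X=\xi v$, where the following variables are independent:

- $\xi=q_k^{1/2}$ with probability $1/N_k$ for $k\ge1$, and $\xi=1$ otherwise;
- $v$ is uniform on the four signed coordinate vectors of $\mathbb R^2$;
- $U$ is uniform on $\{-1,1\}^2$.

By symmetry $g=0$, so $L\le G_1(\kappa)+2\kappa V$ by (A.5) below. For $q_k\le\kappa<q_{k-1}$,
$$
G_1(\kappa)\le2/N_k\le2^{k+1}\kappa,\qquad V(\kappa)\ge(4N_{k-1}q_{k-1})^{-1}=2^{k-3}.
$$
Hence $L\le18\kappa V$, and Condition E holds.

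Now let $N=N_k$ and $k\to\infty$. With probability tending to one, no unit has $\xi_i^2<q_k$. Since $\kappa_N\le2^{-k}q_k$, we then have $\|w_i\|^2=\xi_i^{-2}\{1+o(1)\}$ uniformly in $i$. The number of units with $\xi_i^2=q_k$ converges in law to a Poisson(1) variable $n$, and each has $\xi_i^{-2}=2^kN$. For the units with $\xi_i^2>q_k$, each $\xi_i^{-2}$ is at most $1/q_{k-1}=o(2^kN)$, and their sum has mean $2^kN\{1+o(1)\}$. By Chebyshev's inequality, that sum is $2^kN\{1+o_p(1)\}$.

Given $\mathcal Z$, the variables $w_i'U_i/\|w_i\|$ are independent random signs. Therefore
$$
\frac{\sqrt N\,\mathbb E_Nw'U}{\|w\|_N}\overset d\to\frac{\mathbb Z+e_1+\dots+e_n}{\sqrt{1+n}},
$$
where $\mathbb Z$ is standard normal, the $e_j$ are random signs, and all variables are independent. The limit has fourth moment $3-2E\{n/(1+n)^2\}<3$.

It remains to show that $t_N$ has the same limit. We have $I-v_iv_i'\preceq\kappa_N\hat R_i\preceq I$ and $\mathbb E_Nvv'\overset p\to I/2$. Hence $\max_i\|\hat R_i\hat H^{-1}\|=O_p(1)$. Also $\hat w_i-w_i=-\hat R_i\hat H^{-1}\mathbb E_Nw$, and $\mathbb E_Nw=O_p(\|w\|_N/\sqrt N)$ by conditioning on the $\xi_i$. Thus $\|\hat w-w\|_N=o_p(\|w\|_N)$.

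Further, $\sum_i\|\Gamma_i\|^2=O_p(1/N)$. This gives $\hat\delta=\sum_i\Gamma_iU_i=o_p(1)$ and, by (B.2), $\max_i\|\hat\delta^{(-i)}\|=o_p(1)$. Now (2.2) and (2.4) yield
$$
\hat\theta=\mathbb E_Nw'U+o_p(\|w\|_N/\sqrt N),\qquad \hat\Omega=\|w\|_N^2\{1+o_p(1)\}.\qquad∎
$$

### A.6 Proof of Proposition 5.1

We have $L_0=\int\kappa(t+\kappa)^{-1}dG_1(t)$, and $V_0:=E\|RXs\|^2=\int t(t+\kappa)^{-2}dG_1(t)=L_0'$. Splitting at $t=\kappa$ gives
$$
\kappa V_0\le L_0\le G_1(\kappa)+2\kappa V_0 . \tag{A.5}
$$
Under the first alternative in (a), $V_0(\kappa)\ge V_0(1)>0$ for $\kappa\le1$, so $G_1(\kappa)\le C\kappa V_0$. Under the second,
$$
G_1(\kappa)\le G_1(D\kappa)-G_1(\kappa)\le(1+D)^2\kappa V_0 .
$$
In both cases there is $c_1>0$ with $\kappa L_0'\ge c_1L_0$ for small $\kappa$.

By (b),
$$
H=\int_0^\infty\frac{G_2(t)}{(t+\kappa)^2}\,dt\preceq\frac{CG_2(\kappa)}\kappa,\qquad\text{while}\qquad \kappa E(W'R^2W)\succeq\frac{G_2(\kappa)}{4\kappa}.
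$$
Thus $\kappa E\|RWg\|^2\ge c_2g'Hg$ for some $c_2>0$. Fix $M>1$ so large that $c_3=\{c_2(1-1/M)\}^{1/2}-M^{-1/2}$ is positive.

If $L(\kappa)>ML_0(\kappa)$, the triangle inequality and (3.1) give
$$
(\kappa V)^{1/2}\ge(c_2g'Hg)^{1/2}-L_0^{1/2}\ge c_3L^{1/2}.
$$
Otherwise, put $D_1=(2M)^{1/c_1}$. For small $\kappa$,
$$
L(D_1\kappa)\ge L_0(D_1\kappa)\ge2ML_0(\kappa)\ge2L(\kappa).
$$
Concavity then gives $(D_1-1)\kappa L'(\kappa)\ge L(\kappa)$. In both cases $\rho(\kappa)$ is bounded away from zero. ∎

### A.7 Proof of Proposition 5.2

Let $m\ge K$. Under Lebesgue measure on $m\times K$ matrices, the singular values $\sigma_1>\dots>\sigma_K$ have density proportional to $\prod_j\sigma_j^{m-K}\prod_{j<l}(\sigma_j^2-\sigma_l^2)$ (Edelman and Rao, 2005). Weight Lebesgue measure either by $(1+\|x\|)^{-mK-1}$ or by the indicator of a ball centered at the origin. The density above is at most $\sigma_K^{m-K}\sigma_1^{(K-1)m}$. Integrating out $\sigma_1,\dots,\sigma_{K-1}$ shows that, under either weight, $\{\sigma_K^2\le t\}$ has measure of order $t^{(T-K)/2}$ for small $t$.

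Both weights are invariant under left and right rotations. The integral of $\mathbf 1\{x'x\le t\}$ is therefore a multiple of the identity, of the same order. When $m=K$, so is the integral of $\mathbf 1\{xx'\le t\}$. Consequently $G_1(t)\lesssim t^{(T-K)/2}$. If $p$ is bounded below near the origin, then $G_1(t)\asymp t^{(T-K)/2}$, and $G_2(t)\asymp t^{1/2}I$ when $m=K$.

Put $\mu=E(RXs)$. Then
$$
L=L_0+\mu'H^{-1}\mu,\qquad L_0=\int_0^\infty\kappa G_1(t)(t+\kappa)^{-2}dt .
$$

*Part (i).* Here $G_1(t)=O(t)$. Since $m>K$, a fixed nonzero vector almost surely lies outside the column space of $X$, so $G_2(0)\succ0$. Proposition 5.1 applies. Moreover $H\succeq G_2(0)/\kappa$, so $\mu'H^{-1}\mu\le C\kappa V_0\le CL_0$. Hence $L\asymp L_0$, and the stated orders follow from the integral for $L_0$.

*Part (ii).* Proposition 5.1 applies with $a=1/2$. We have $L_0\asymp\kappa^{1/2}$ and $H\asymp\kappa^{-1/2}I$, so $L\asymp\kappa^{1/2}(1+\|\mu\|^2)$. Also
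$$
\|\mu\|\le E(\sigma_K^2+\kappa)^{-1/2}\lesssim\log(1/\kappa).
$$
Under the gradient condition, integration by parts gives
$$
E(RX)=-\tfrac12\int\log\det(xx'+\kappa I)\,\nabla p(x)\,dx .
$$
For $\kappa\le1$, the logarithm lies between $2\log|\det x|$ and $\log\det(xx'+I)$. Both are integrable against $(1+\|x\|)^{-K^2-1}$. Thus $\mu$ is bounded.

*Part (iii).* If $m<K$, then $s$ almost surely lies outside the row space of $X$. Hence $L(0+)\ge G_1(0)>0$. ∎

## Appendix B: Proofs of the Technical Lemmas

**Proof of Lemma A.1.** On the dense domain $\{h\in\mathcal H:E\|Xh\|^2<\infty\}$, define
$$
\mathcal Ah=Xh-W\{E(W'W)\}^{-1}E(W'Xh).
$$
Its kernel is $\mathcal N$. To see that $\mathcal A$ is closed, suppose that $h_n\to h$ and $\mathcal Ah_n=Xh_n-Wd_n\to f$ in mean square. The matrices $R(1)$ and $R(1)X$ are bounded. Multiplying by $W'R(1)$ and taking expectations shows that $H(1)d_n$ converges, so $d_n\to d$ for some $d$. Then $Xh=f+Wd$ with $E(W'f)=0$, that is, $\mathcal Ah=f$. In particular $\mathcal N$ is closed. By von Neumann's theorem for closed densely defined operators, $\mathcal S=\mathcal A^*\mathcal A$ is self-adjoint and nonnegative (Reed and Simon, 1975, Theorem X.25).

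Put $a=a_\kappa(h)$, $d=H^{-1}E(W'RXh)$ and $\Pi h=h-X'a$. The matrices $R$, $RX$ and $X'RX$ are bounded, so $a$ and $X'a$ are square integrable. By construction $E(W'a)=0$, and hence $\mathcal A^*a=X'a$. Also $X\Pi h=Wd+\kappa a$, so $\mathcal A\Pi h=\kappa a$. It follows that $\mathcal S\Pi h=\kappa(h-\Pi h)$. Therefore
$$
\Pi h=\kappa(\mathcal S+\kappa)^{-1}h,\qquad a=\mathcal A(\mathcal S+\kappa)^{-1}h .
$$
By the spectral theorem, $\Pi h$ converges to the projection of $h$ on $\mathcal N$ as $\kappa\downarrow0$. This proves (i).

Taking $h=s$ gives $r=\Pi s$ and $w=a_\kappa(s)$. Part (ii) follows, with $\nu$ the spectral measure of $\mathcal S$ at $s$.

The left side of the inequality in (iii) equals
$$
(\kappa'-\kappa)^2\int\frac{t}{(t+\kappa)^2(t+\kappa')}\,d\nu(t),
$$
which gives the bound. If $V$ is bounded, then $\int_{(0,\infty)}t^{-1}d\nu<\infty$. In that case
$$
E\|w(\kappa)-w(\kappa')\|^2=\int t\{(t+\kappa)^{-1}-(t+\kappa')^{-1}\}^2d\nu(t)\to0
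$$
as $\kappa,\kappa'\downarrow0$, by dominated convergence. ∎

**Proof of Lemma A.2.** (i) Let $\ell_j$ be the eigenvalues of $XX'$, and let $c_j$ be the coordinates of $Wv$ in an orthonormal eigenbasis. As $\kappa\downarrow0$,
$$
v'W'RWv=\sum_jc_j^2/(\ell_j+\kappa)
$$
increases to a limit $q_v$, with $Eq_v=\sup_\kappa v'Hv<\infty$. So almost surely $c_j=0$ whenever $\ell_j=0$. Hence $\kappa\|RWv\|^2=\sum_j\kappa c_j^2/(\ell_j+\kappa)^2$ tends to zero and is at most $q_v$. Dominated convergence applies.

(ii) By monotonicity, $G=\lim_{\kappa\downarrow0}H(\kappa)^{-1}$ exists. Fix a vector $e$, and put $v=Ge$ and $\hat v=\hat H^{-1}e$. For $\kappa'\le\kappa$,
$$
e'H(\kappa')^{-1}H(\kappa)H(\kappa')^{-1}e\le e'H(\kappa')^{-1}e .
$$
Letting $\kappa'\downarrow0$ gives $v'H(\kappa)v\le e'Ge$. Thus (i) applies to $v$, and
$$
v'\hat Hv\le\mathbb E_Nq_v\le e'Ge+o_p(1).
$$
For fixed $\kappa_0$, with probability tending to one, $\hat H\succeq\mathbb E_NW'R(\kappa_0)W$. The right side converges to $H(\kappa_0)$. Letting $\kappa_0\downarrow0$ gives $e'\hat H^{-1}e\le e'Ge+o_p(1)$, which proves the first claim. These two bounds also give
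$$
0\le(\hat v-v)'\hat H(\hat v-v)=e'\hat H^{-1}e-2e'Ge+v'\hat Hv\le o_p(1).
$$
Since $\hat\kappa\hat R_i^2\preceq\hat R_i$,
$$
\hat\kappa\|\hat RW\hat v\|_N^2\le2(\hat v-v)'\hat H(\hat v-v)+2\hat\kappa\|\hat RWv\|_N^2 .
$$
The last term is $o_p(1)$ by (i) and Markov's inequality. Summing over the coordinate vectors $e$ completes the proof. ∎

**Proof of Lemma A.3.** Let tildes denote sample quantities at a nonrandom penalty $\kappa\to0$, and evaluate the population quantities at the same $\kappa$. Then
$$
\tilde g-g=\tilde H^{-1}\mathbb E_NW'w,\qquad \tilde w_i-w_i=-R_iW_i(\tilde g-g),\qquad \tilde r_i-r_i=X_i'R_iW_i(\tilde g-g).
$$
We have $E\|\mathbb E_NW'w\|^2\le V/N$ and $RXX'R\preceq R$. Lemma A.2(ii) therefore gives
$$
\|\tilde w-w\|_N^2=\frac V{N\kappa}\,o_p(1),\qquad \|\tilde r-r\|_N^2\le(\tilde g-g)'\tilde H(\tilde g-g)=\frac VN\,O_p(1). \tag{B.1}
$$
Now take $\kappa=c/N$, and apply Lemma A.1(iii) to the empirical distribution of the $Z_i$. This gives
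$$
\|\hat r-\tilde r\|_N^2+\hat\kappa\|\hat w-\tilde w\|_N^2\le\frac{(\hat\kappa-\kappa)^2}{\hat\kappa}\|\tilde w\|_N^2=\frac{V_N}N\,o_p(1).
$$
The triangle inequality completes the proof. ∎

**Proof of Lemma A.4.** Given $\mathcal Z$, the variable $\mathbb E_Nf'(\beta-b)$ has second moment at most
$$
\|f\|_N^2\max_iE(\|\beta_i\|^2|Z_i)/N=o_p(1).
$$
Fix $\kappa_0>0$, and put $a=a_{\kappa_0}(b)$ and $\Delta=b-X'a$. Then
$$
\mathbb E_Nf'b=\mathbb E_N(Xf-Wd)'a+d'\mathbb E_NW'a+\mathbb E_Nf'\Delta .
$$
The first term is $o_p(1)$ by the Cauchy–Schwarz inequality. The second is $o_p(1)$ by the law of large numbers. The third is bounded in absolute value by $\|f\|_N\{(E\|\Delta\|^2)^{1/2}+o_p(1)\}$. By Lemma A.1(i), $E\|\Delta\|^2$ is arbitrarily small for small $\kappa_0$. ∎

**Proof of Lemma A.5.** By Lemma A.2(ii),
$$
\sum_i\|\Gamma_i\|^2=\|\hat RW\hat H^{-1}\|_N^2/N=o_p(1),\qquad \sum_i\|\Gamma_iX_i\|^2\le\operatorname{tr}(\hat H^{-1})/N=O_p(1/N).
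$$
Conditioning on $\mathcal Z$ shows that $\sum_i\Gamma_iU_i$ and $\sum_i\|\Gamma_iU_i\|^2$ are $o_p(1)$. Also $\sum_i\|\Gamma_iX_i\beta_i\|^2\le O_p(1/N)\max_i\|\beta_i\|^2=o_p(1)$.

For a fixed vector $e$, put $d=\hat H^{-1}e$ and $f_i=X_i'\hat R_iW_id$. Then $\|f\|_N^2\le e'\hat H^{-1}e=O_p(1)$. Moreover $X_if_i-W_id=-\hat\kappa\hat R_iW_id$, so $\|Xf-Wd\|_N^2\le\hat\kappa\,e'\hat H^{-1}e=o_p(1)$. Lemma A.4 gives $e'\sum_i\Gamma_iX_i\beta_i=\mathbb E_Nf'\beta=o_p(1)$.

It follows that $\hat\delta-\delta=\sum_i\Gamma_i(X_i\beta_i+U_i)=o_p(1)$. Since $\hat e_i=X_i\beta_i+U_i-W_i(\hat\delta-\delta)$, we also have $\sum_i\|\Gamma_i\hat e_i\|^2=o_p(1)$. Finally, the normal equations give
$$
\hat\delta^{(-i)}-\hat\delta=-(I-\Gamma_iW_i)^{-1}\Gamma_i\hat e_i, \tag{B.2}
$$
which is $o_p(1)$ uniformly in $i$. ∎

**Proof of Lemma A.6.** The sequence $V_N$ is nondecreasing. If it is bounded, then $\zeta$ converges in mean square by Lemma A.1(iii), and $\omega_N$ is bounded away from zero. The claim follows by uniform integrability.

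Suppose that $V_N\to\infty$, and write $\kappa=c/N$. Put $v_N=g/L_N^{1/2}$. By (3.1), $v_N'H(\kappa)v_N\le1$, so $v_N$ is bounded. It suffices to treat further subsequences along which $v_N\to v$. For each fixed $\kappa_0$ we have $v_N'H(\kappa_0)v_N\le1$ eventually, and hence $v'H(\kappa_0)v\le1$. Write $w=w^{(1)}+w^{(2)}$, where
$$
w^{(1)}=RXs-L_N^{1/2}RW(v_N-v),\qquad w^{(2)}=-L_N^{1/2}RWv .
$$
By Lemma A.2(i) and (A.2), $E\|w^{(2)}\|^2=o(L_N/\kappa)=o(\omega_N^2)$. Since $\|RX\|_{\rm sp}\le\kappa^{-1/2}/2$ and $\|R\|_{\rm sp}\le1/\kappa$,
$$
\sup\|w^{(1)}\|\le\tfrac12\kappa^{-1/2}+L_N^{1/2}\|v_N-v\|/\kappa=o(\sqrt N\omega_N).
$$
Put $\zeta^{(1)}=w^{(1)\prime}U$ and $\zeta^{(2)}=\zeta-\zeta^{(1)}$. Then $E(\zeta^{(2)})^2=o(\omega_N^2)$, and
$$
E|\zeta^{(1)}|^{2+\epsilon}\le\bar c\,\sup\|w^{(1)}\|^{\epsilon}\,E\|w^{(1)}\|^2=o(N^{\epsilon/2}\omega_N^{2+\epsilon}).
$$
The claim now follows from the inequality $\zeta^2\mathbf 1\{|\zeta|>2u\}\le4u^{-\epsilon}|\zeta^{(1)}|^{2+\epsilon}+4(\zeta^{(2)})^2$, with $2u=\varepsilon\sqrt N\omega_N$. ∎
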